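# A Short Proof of the Dennis–El-Alem–Maciel Convergence Theorem for Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis, El-Alem, and Maciel proved that every member of a broad class of trust-region algorithms for equality constrained optimization meets any positive first-order tolerance in finitely many steps. They assume smooth problem functions that are bounded together with their first two derivatives, a constraint Jacobian of uniformly full rank, and bounded null-space bases, multiplier estimates, and Hessian estimates. We give a short, self-contained proof for the same algorithms under the same assumptions.

The proof compares the constraint violation with a fixed threshold instead of with the trust-region radius. Two brief inductions then bound the radius, the penalty parameter, and the predicted reduction at every trial step, and a telescoping sum finishes the argument. The same proof shows that at most $O(\varepsilon^{-4})$ steps are accepted before a tolerance $\varepsilon\le1$ is met.

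**Key Words:** Equality Constrained Optimization, Trust Regions, Global Convergence, Augmented Lagrangian, Penalty Parameter.

**AMS subject classifications.** 65K05, 90C30, 90C55.

## 1. Introduction

The subject of this paper is the convergence of trust-region algorithms for the problem

$$(\mathrm{EQC})\equiv\begin{cases}\text{minimize}& f(x)\\ \text{subject to}& C(x)=0,\end{cases}$$

where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are of class $C^2$ and $m<n$.

Our aim is a simpler proof of the main theorem of Dennis, El-Alem, and Maciel [4, Theorem 8.3]. Their theorem covers algorithms with four features:

1. A trial step has a relaxed normal component and a tangential component, and each achieves a fraction of Cauchy decrease on its own model.
2. The multiplier and Hessian estimates are arbitrary but bounded.
3. Steps are judged by the augmented Lagrangian, with El-Alem's rule [7] for the penalty parameter.
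4. Each iteration begins with a radius of at least $\delta_{\min}>0$.

Under the smoothness, boundedness, and rank assumptions of Section 6.1, the theorem says that such an algorithm reaches an iterate at which the reduced gradient and the constraint violation are below any given positive tolerance. Our proof uses no outside result other than Taylor's theorem.

All norms are Euclidean, and $\nabla C^T$ is the Jacobian of $C$. A *trial* is the computation and testing of one step, whether or not it is accepted. The index $k$ counts iterates. We omit indices and arguments when discussing a single trial, and we write $c=\|C(x)\|$.

Section 2 recalls the Cauchy decrease estimate, and Section 3 reviews earlier work. Sections 4 and 5 describe the algorithms. The proof occupies Sections 6 and 7, and Section 8 contains some remarks.

## 2. The Cauchy decrease estimate

The following estimate is due to Powell [13].

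**Lemma 2.1.** *Let $\phi(u)=\phi(0)+g^Tu+\frac12u^TGu$, where $\|G\|\le M$ and $M>0$, and let $\Delta\ge0$. There is a $t\ge0$ such that $t\|g\|\le\Delta$ and*

$$\phi(0)-\phi(-tg)\ \ge\ \tfrac12\|g\|\min\{\|g\|/M,\ \Delta\}.$$

*Proof.* We may assume $g\ne0$. For $t=\min\{1/M,\Delta/\|g\|\}$, the left side is at least $t\|g\|^2(1-tM/2)\ge t\|g\|^2/2$. □

## 3. Existing convergence theories for (EQC)

### 3.1. The augmented Lagrangian merit function

The theory in [4] builds on El-Alem [7]. Powell and Yuan [14] analyze a related algorithm with least-squares multipliers. The main obstacle is a circularity: an upper bound on the penalty parameter needs a lower bound on the radius $\delta$, and that lower bound depends on the penalty parameter.

In [4], whose results we cite by the numbering of the 1993 report, trials are classified according to whether $c\le\alpha\delta$ for a small constant $\alpha$. This classification can change as the radius shrinks at a single iterate. Each string of rejected steps is therefore examined in three cases, first for trials that increase the penalty parameter [4, Lemma 7.11] and again for all trials [4, Lemma 8.2]. Feasibility and stationarity then come from separate arguments by contradiction. In all, the theory has thirteen lemmas and one theorem before the main result, and two of these are proved by reference to [7].

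Dennis and Vicente [5] extend the theory to second-order conditions. Heinkenschloss and Vicente [12] allow inexact problem information, and their theory reduces to that of [4] in the exact case. Gomes, Maciel, and Martínez [11] treat a different, nonmonotone penalty update. We know of no earlier proof of the theorem that is substantially simpler than the original.

### 3.2. Other acceptance tests

If the merit function penalizes $\|C\|$ instead of $\|C\|^2$, the penalty parameter is much easier to bound under a full-rank assumption. The predicted gain in feasibility is then at least proportional to the length of the normal step. See Byrd, Gilbert, and Nocedal [1], Conn, Gould, and Toint [2, Section 15.4], and, recently, Felice, Shashaani, and Roberts [8]. That proportionality fails for the squared norm near the feasible set, so this route does not give the theorem of [4].

### 3.3. Ideas taken from earlier work

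The local estimates in our Lemma 6.1 are versions of [4, Lemmas 7.2–7.7], which go back in part to [7]. Our Lemma 6.2 streamlines the calculations in [4, Lemma 7.10 and (7.18)]. The idea that backtracking cannot pass through a range of acceptable radii near the feasible set also appears in the filter analysis of Fletcher, Leyffer, and Toint [9]. Controlling the rise in the merit function caused by penalty increases, as we do in Section 7, is also an established device; compare [10] and [14].

Our contribution is the fixed-threshold induction of Lemma 6.3 and the short proof that it makes possible.

## 4. The class of trust-region algorithms

We restate the class introduced in [4]. Its fixed parameters are $r,\alpha_1,\eta_1\in(0,1)$, $\sigma\in(0,1]$, $K_1,\beta>0$, and $0<\delta_{\min}\le\delta_{\max}$.

### 4.1. The trial steps

Let $\ell(x,\lambda)=f(x)+\lambda^TC(x)$. At the current pair $(x,\lambda)$, let $H$ be a symmetric Hessian estimate, let the columns of $W$ be a basis for the null space of $\nabla C^T$, and put

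$$q(s)=\ell+\nabla_x\ell^Ts+\tfrac12s^THs.$$

Given the radius $\delta$, set $\hat\delta=\min\{r\delta,K_1c\}$. A trial step $s=s^n+s^t$ must satisfy

$$\|s\|\le\delta,\qquad \|s^n\|\le\hat\delta,\qquad \nabla C^Ts^t=0. \tag{4.1}$$

Write $v=C+\nabla C^Ts=C+\nabla C^Ts^n$ and $g=W^T\nabla q(s^n)$. The two fraction of Cauchy decrease conditions require, for $t\ge0$, that

$$c^2-\|v\|^2\ge\sigma\big[c^2-\|C-t\,\nabla C^T\nabla C\,C\|^2\big]\quad\text{whenever } t\|\nabla C\,C\|\le\hat\delta, \tag{4.2}$$

$$q(s^n)-q(s)\ge\sigma\big[q(s^n)-q(s^n-tWg)\big]\quad\text{whenever } t\max\{\|g\|,\|Wg\|\}\le(1-r)\delta. \tag{4.3}$$

The Cauchy steps of [4, Section 5.1] minimize the same models over segments that contain these. This is so whether the tangential length is measured in reduced or in full coordinates. Hence every step allowed there satisfies (4.1)–(4.3), with $\sigma$ the smaller of the two fractions used there.

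### 4.2. The merit function

The merit function is $\mathcal L(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$. Given a trial multiplier $\lambda_+=\lambda+\Delta\lambda$, define

$$\theta=c^2-\|v\|^2,\qquad D=q(0)-q(s)-\Delta\lambda^Tv.$$

Taking $t=0$ in (4.2) shows that $\theta\ge0$, that is, $\|v\|\le c$. The actual and predicted reductions are

$$Ared=\mathcal L(x,\lambda;\rho)-\mathcal L(x+s,\lambda_+;\rho),\qquad Pred=D+\rho\theta.$$

### 4.3. The penalty parameter

In this notation, El-Alem's rule replaces the incoming value $\rho_-$ by

$$\rho=\begin{cases}\rho_-&\text{if } D+\rho_-\theta/2\ge0,\\ \beta-2D/\theta&\text{otherwise.}\end{cases} \tag{4.4}$$

We check in Lemma 6.2 that $\theta>0$ whenever the second branch is taken. That branch therefore increases the parameter, and in both branches

$$\rho\ge\rho_-,\qquad Pred\ge\rho\theta/2. \tag{4.5}$$

## 5. Statement of the algorithm

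**Algorithm 5.1.**

**step 0.** Choose $x_0$, $\lambda_0$, and $\varepsilon_{tol}>0$. Set $\rho_{-1}=1$ and $k=0$.

**step 1.** Stop if

$$\|W_k^T\nabla_x\ell(x_k,\lambda_k)\|+\|C(x_k)\|\le\varepsilon_{tol}. \tag{5.1}$$

Otherwise choose $H_k$ and $\delta\in[\delta_{\min},\delta_{\max}]$, and set $\rho_-=\rho_{k-1}$.

**step 2.** Choose $s$ satisfying (4.1)–(4.3), choose $\lambda_+$, and compute $\rho$ from (4.4).

**step 3.** If $Ared\ge\eta_1Pred$, accept the step: set $(x_{k+1},\lambda_{k+1},\rho_k)=(x_k+s,\lambda_+,\rho)$, increase $k$ by one, and go to step 1. Otherwise reject it: replace $\delta$ by $\delta_+=\alpha_1\|s\|$ and go to step 2.

After a rejection, the next $\rho_-$ may be either the value just computed or $\rho_{k-1}$. The proof covers both conventions. The radius rule of [4, Algorithm 5.1] is one way of choosing $\delta$ in step 1. We shall see that $Pred>0$ at every trial, so step 3 agrees with the ratio test used there.

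## 6. The global convergence theory

Lemma 6.1 collects the estimates for a single trial. Lemma 6.2 shows that the radius never falls below a multiple of $c$, and that a newly increased penalty parameter is $O(1/c)$. This takes care of iterates whose violation exceeds a threshold $\tau$.

Lemma 6.3 treats the iterates with $c\le\tau$. For a fixed tolerance, the penalty parameter can increase at such an iterate only if the radius has fallen to order $\tau$. But while $\rho=O(1/\tau)$, backtracking stops at a radius of order at least $\sqrt\tau$. For small $\tau$, therefore, the increase never happens.

### 6.1. The standard assumptions

We make the assumptions of [4, Section 7.1]. As in the proofs there, they apply to rejected as well as accepted trials.

- **A1.** All iterates and trial points lie in a convex set $\Omega$.
- **A2.** $f$ and $C$ are twice continuously differentiable on $\Omega$.
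- **A3.** $\nabla C$ has rank $m$ on $\Omega$.
- **A4.** The functions $f$ and $C$, their first and second derivatives, $(\nabla C^T\nabla C)^{-1}$, and $W$ are bounded on $\Omega$.
- **A5.** The Hessian estimates are bounded.
- **A6.** The multiplier estimates are bounded.

These are in force from now on. All constants, including those implied by $O(\cdot)$, depend only on the bounds in A4–A6 and the fixed parameters of Section 4. In particular, they do not depend on the tolerance.

Put $\varepsilon=\min\{\varepsilon_{tol},1\}$. A trial takes place only when (5.1) fails, so every trial satisfies

$$\|W^T\nabla_x\ell\|+c\ge\varepsilon. \tag{6.1}$$

### 6.2. Properties of a single trial

**Lemma 6.1.** *There is a constant $K\ge\max\{3,\ \beta,\ 1/\delta_{\min},\ \sup_\Omega\|C\|\}$ such that every trial satisfies*

$$\theta\ge c\min\{c,\delta\}/K, \tag{6.2}$$

$$D\ge\varepsilon\min\{\varepsilon,\delta\}/K-Kc, \tag{6.3}$$

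*and every rejected trial satisfies*

$$Pred\le K\delta_+^2\min\{\rho,\ 1+\rho c+\rho\delta_+^2\}. \tag{6.4}$$

*Proof.* Each inequality remains true when $K$ is enlarged, so we may treat them separately.

For (6.2), apply Lemma 2.1 to $\phi(u)=\|C+\nabla C^Tu\|^2$ with $\Delta=\hat\delta$, and use (4.2). The Hessian of $\phi$ is bounded, and its gradient at zero has norm $2\|\nabla C\,C\|\ge2c\,\|(\nabla C^T\nabla C)^{-1}\|^{-1/2}$.

For (6.3), apply Lemma 2.1 to $\phi(u)=q(s^n+Wu)$ with $\Delta=(1-r)\delta/\max\{1,\|W\|\}$. By (4.3), there is a constant $a>0$ such that

$$T:=q(s^n)-q(s)\ge a\|g\|\min\{\|g\|,\delta\}.$$

Since $g=W^T\nabla_x\ell+W^THs^n$, (6.1) and (4.1) give $\|g\|\ge\varepsilon-bc$ for a constant $b>0$. Therefore

$$T\ge\tfrac a4\big(\varepsilon\min\{\varepsilon,\delta\}-2bc\big).$$

Indeed, if $2bc\le\varepsilon$ then $\|g\|\ge\varepsilon/2$, and otherwise the right side is negative. Also

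$$D-T=q(0)-q(s^n)-\Delta\lambda^Tv=O(c),$$

because $\|s^n\|\le K_1c$, $\|v\|\le c$, and $c$ is bounded. This proves (6.3).

For (6.4), Taylor's theorem gives $C(x+s)=v+e$ with $\|e\|=O(\|s\|^2)$, and $\ell(x+s,\lambda)-q(s)=O(\|s\|^2)$. Since $\|v\|\le c$,

$$\begin{aligned}Pred-Ared&=\ell(x+s,\lambda)-q(s)+\Delta\lambda^Te+\rho\,(2v^Te+\|e\|^2)\\&=O\big(\|s\|^2(1+\rho c+\rho\|s\|^2)\big).\end{aligned}$$

At a rejected trial, $(1-\eta_1)Pred<Pred-Ared$ and $\|s\|=\delta_+/\alpha_1$. This gives the second bound in (6.4). The first follows from it, because $\rho\ge1$ and $c$ and $\delta_+$ are bounded. □

We fix this $K$ for the rest of the paper.

### 6.3. The behavior of the trust-region radius

**Lemma 6.2.** *Every trial satisfies $\delta\ge c/K^3$ and $Pred\ge\rho c^2/K^5$. If the trial increases the penalty parameter, then $\rho c\le K^6$.*

*Proof.* We use induction over the trials at one iterate. The first has $\delta\ge\delta_{\min}\ge1/K\ge c/K^3$.

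Suppose that a trial has $\delta\ge c/K^3$. Then $\theta\ge c^2/K^4$ by (6.2). If the second branch of (4.4) is taken, then $-Kc\le D<0$ by (6.3). Thus $c>0$, so $\theta>0$, and

$$\rho c=\beta c-2Dc/\theta\le K^2+2K^5\le K^6.$$

In either branch, (4.5) gives $Pred\ge\rho c^2/K^5$. If the trial is rejected, (6.4) now yields $\rho c^2/K^5\le K\rho\delta_+^2$. Hence the next radius also satisfies $\delta_+\ge c/K^3$. □

### 6.4. The behavior of the penalty parameter

Define

$$\tau=\varepsilon^2/K^{14},\qquad d=\varepsilon/K^{11}.$$

These values are chosen so that $d^2=\tau/K^8$ and $\varepsilon d/K=K^2\tau$.

**Lemma 6.3.** *Every trial satisfies $\rho\le K^6/\tau$. Every trial with $c\le\tau$ also satisfies $\delta\ge d$ and $Pred\ge\tau$.*

*Proof.* Consider a trial, and assume the assertions for all earlier trials. The incoming value $\rho_-$ is either $1$ or the parameter of an earlier trial, so $\rho_-\le K^6/\tau$.

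If $c>\tau$, then by Lemma 6.2 either $\rho=\rho_-$ or $\rho\le K^6/c<K^6/\tau$, and we are done.

Let $c\le\tau$. We claim that $\delta\ge d$. For the first trial at an iterate, this holds because $\delta_{\min}\ge1/K\ge d$. Otherwise $\delta$ was produced by rejecting the preceding trial, which had the same $c$. If $\delta<d$, then (6.4) and the induction hypothesis, both applied to that trial, would give

$$\tau\ \le\ Kd^2\Big(1+K^6+\frac{K^6d^2}{\tau}\Big)\ \le\ \frac{K^6+2}{K^7}\,\tau\ <\ \tau.$$

This proves the claim. Since also $d\le\varepsilon$, (6.3) gives

$$D\ge\varepsilon d/K-K\tau=(K^2-K)\tau\ge\tau.$$

Hence (4.4) leaves $\rho=\rho_-$, and $Pred\ge D\ge\tau$. □

## 7. The main global convergence result

The first assertion below is [4, Theorem 8.3]. It includes the fact that each iteration finds an acceptable step [4, Theorem 8.1].

**Theorem 7.1.** *Under A1–A6, for every $\varepsilon_{tol}>0$, Algorithm 5.1 stops after finitely many trials at an iterate satisfying (5.1). With $\varepsilon=\min\{\varepsilon_{tol},1\}$, it accepts $O(\varepsilon^{-4})$ steps and makes $O(1+\log(1/\varepsilon))$ trials at each iterate.*

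*Proof.* Use Lemma 6.2 when $c>\tau$ and Lemma 6.3 when $c\le\tau$. They show that every trial satisfies

$$\delta\ge\tau/K^3,\qquad Pred\ge\tau^2/K^5. \tag{7.1}$$

A rejection gives $\delta_+\le\alpha_1\delta$. So there are at most $1+\log(K^3\delta_{\max}/\tau)/\log(1/\alpha_1)$ trials at any iterate.

It remains to count the accepted steps. If $\rho_k\ne\rho_{k-1}$, then $\rho_k>\rho_{k-1}$, and $\rho_k$ was produced by an increase at $x_k$. In that case $\rho_k\|C(x_k)\|\le K^6$ by Lemma 6.2. Thus, at every accepted step,

$$(\rho_k-\rho_{k-1})\|C(x_k)\|^2\le K^{12}\,\frac{\rho_k-\rho_{k-1}}{\rho_k^2}\le\frac{K^{12}}{\rho_{k-1}}-\frac{K^{12}}{\rho_k}. \tag{7.2}$$

Put $\Phi_k=\mathcal L(x_k,\lambda_k;\rho_{k-1})+K^{12}/\rho_{k-1}$. By (7.2), the acceptance test, and (7.1),

$$\Phi_k-\Phi_{k+1}\ \ge\ \mathcal L(x_k,\lambda_k;\rho_k)-\mathcal L(x_{k+1},\lambda_{k+1};\rho_k)\ \ge\ \eta_1\tau^2/K^5.$$

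By A4 and A6, $\Phi_0$ is bounded above by a constant, and $\Phi_k\ge\ell(x_k,\lambda_k)$ is bounded below by a constant. Summing over $k$ shows that the number of accepted steps is $O(\tau^{-2})=O(\varepsilon^{-4})$. The total number of trials is therefore finite, and the only exit from the algorithm is (5.1). □

The stopping test entered the proof only through (6.1). The theorem therefore also holds with strict inequality in (5.1), which is the form displayed in [4, (8.5)].

**Corollary 7.2.** *Suppose that Algorithm 5.1 is run with $\varepsilon_{tol}=0$, that A1–A6 hold, and that the run never stops. Then it has infinitely many iterates, and*

$$\liminf_{k\to\infty}\big(\|W_k^T\nabla_x\ell(x_k,\lambda_k)\|+\|C(x_k)\|\big)=0.$$

*Proof.* The quantity in parentheses is positive at every iterate. Its infimum is zero, since otherwise the same run would contradict Theorem 7.1 for a small positive tolerance. Both assertions follow. □

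## 8. Discussion and concluding remarks

The simplification comes from the test $c\le\tau$. Its outcome cannot change while steps are being rejected, so the induction never needs to examine a whole string of rejections. The resulting bounds (7.1) hold from the first trial onward. As a result, we need no subsequences, no separate proof of asymptotic feasibility, and no proof that the penalty parameter is eventually constant.

After Lemma 6.1, the argument uses the trial steps only through (6.2)–(6.4) and $\|s\|\le\delta$. It therefore applies to any other way of computing steps for which these inequalities hold.

The bound $O(\varepsilon^{-4})$ is a by-product, and we do not claim that it is sharp. No iteration bound is given in [4]. Better bounds are known for other, more specific methods; see Curtis, O'Neill, and Robinson [3] and the comparison in Dimou and O'Neill [6, Table 1]. We leave open whether the exponent can be lowered for the whole class considered here.
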